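\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand\N{\mathcal{N}}
\newcommand\B{\mathcal{B}}
\newcommand\EE{\mathbb{E}}
\newcommand\eps{\varepsilon}
\newcommand\intO{\int_{\Omega}}
\DeclareMathOperator\capa{cap}
\DeclareMathOperator*{\argmin}{\arg\min}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Domain Decomposition Framework with Nearly Optimal Worst-Case Communication for Nonlocal Total Variation Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
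\maketitle

\begin{abstract}
Domain decomposition methods for variational imaging exchange the pixel values on which the local energies depend.
For nonlocal total variation with dense weights, these are all the pixels of the image.
We show that far less has to be exchanged, and we determine how much.
We consider isotropic nonlocal total variation for images with values in $[0,1]$, with a convex fidelity term that splits over the subdomains.
To an upper bound $k$ for the weights between different subdomains we attach a capacity $\capa(k)$.
We construct a randomized method which, given a shared seed and access to the weights, reaches expected energy error $\eps$ per pixel by broadcasting $O(R^2\log^2R)$ bits in total, where $R=\capa(k)/\eps\ge2$.
Conversely, for every $k$, small $\eps$, and fine grids, any method needs $\Omega(R^2)$ bits for some weights below $k$.
For bounded weights, the cost thus depends neither on the resolution nor on the number of subdomains, and one round suffices if the fidelity is pixelwise and the weights are computed from patches.
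For two half-squares and weights below $|x-y|^{-2-2\nu}$, $0<\nu<1$, the optimal exponent of $1/\eps$ is $\max\{2,1/(1-\nu)\}$.
For Gaussian weights of fixed bandwidth and patch size, a deterministic method needs only polylogarithmically many bits in $1/\eps$, uniformly in the resolution.
\end{abstract}

\section{Introduction}
\label{Sec:Introduction}
Many models for the restoration of textured images take the form
\begin{equation}
\label{model}
\min_{0\le u\le1}\left\{E(u):=F(u)+\intO|\nabla_wu|\,dx\right\},\quad
|\nabla_wu|(x)=\left(\intO w(x,y)(u(x)-u(y))^2\,dy\right)^{1/2}.
\end{equation}
Here $F$ is a convex fidelity term, and the regularizer is the nonlocal total variation of Gilboa and Osher~\cite{GO:2008}.
The weight $w(x,y)\ge0$ typically measures the similarity of the patches of a given image $f$ around $x$ and $y$~\cite{BCM:2005}.
The choice $F(u)=\frac{\alpha}{2}\intO(u-f)^2\,dx$ gives the nonlocal version of the Rudin--Osher--Fatemi (ROF) model~\cite{ROF:1992}, and other choices give inpainting and deblurring models; see, e.g.,~\cite{ZC:2010}.

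A domain decomposition method (DDM) distributes the image among processors, which solve local problems and exchange messages.
For the usual total variation, primal subspace correction~\cite{FLS:2010} may stop at a wrong point~\cite{LN:2017}, and convergent methods were built on the dual problem~\cite{CTWY:2015,HL:2022}.
Park~\cite{Park:2020} gave a convergent primal framework that also covers deblurring and higher order regularizers.
It enlarges each subdomain to its \emph{essential domain}, the set of pixels on which its share of the energy depends, and it averages the copies of the shared pixels in each iteration.
As noted in~\cite[Section~4]{Park:2020}, this excludes~\eqref{model}: with dense weights, every essential domain is the entire image.

Subspace correction methods for nonlocal total variation were proposed in~\cite{CZTY:2014}.
Their local problems also involve all pixels that interact with a subdomain.
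General bounds for distributed convex optimization grow at least linearly with the number of shared variables~\cite{GLPSWY:2024,TL:1987}, and sparsification of kernel graphs~\cite{ACSS:2020} reduces the number of edges but keeps all vertices.
Sampling of pixels is well established for spectral segmentation~\cite{FBCM:2004}, nonlocal filtering~\cite{CZL:2014}, and dense cut problems~\cite{MS:2008}.
However, we know of no communication bound for~\eqref{model} that is independent of the resolution, and of no lower bound for it.

In this paper, we ask how much the subdomains have to tell each other in order to solve~\eqref{model} up to an energy error $\eps$ per pixel.
The answer is governed by a weighted substitute for the size of the essential domains, which we call the \emph{capacity}.
For the usual total variation and a straight interface, the squared capacity equals the number of shared pixels in~\cite{Park:2020}.
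For weights bounded by $1$, the capacity is at most $1$, however fine the image is.

The main results are the following.
In the first three, the error is an expectation and the processors share a random seed.
A broadcast bit is always counted once.
\begin{itemize}
\item Let $F$ split over the subdomains, and let $k$ be any upper bound for the weights between different subdomains.
Uniformly over refinements of the grid and over weights below $k$, the optimal number of bits for small $\eps$ is $(\capa(k)/\eps)^2$, up to absolute constants and a factor $\log^2(\capa(k)/\eps)$ (Theorem~\ref{Thm:main}).
The upper bound extends to Lipschitz deblurring terms whose kernels satisfy a corresponding bound (Proposition~\ref{Prop:blur}).
\item For a pixelwise fidelity and patch-based weights in $[0,1]$, a single broadcast of the data of $O(\eps^{-2}\log\eps^{-1})$ random pixels suffices (Corollary~\ref{Cor:one}).
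For general weights in $[0,1]$, the exponent $2$ is optimal even for the strongly convex nonlocal ROF model (Proposition~\ref{Prop:ROF}).
\item For two half-squares and weights below $|x-y|^{-2-2\nu}$ with $0<\nu<1$, the optimal exponent of $1/\eps$ is $\max\{2,1/(1-\nu)\}$ (Corollary~\ref{Cor:singular}).
\item For Gaussian weights of fixed bandwidth on $d$-dimensional patches, and $F$ splitting over $\N$ subdomains, $O(\N\log^{2d+2}(\N/\eps))$ bits suffice at every resolution (Corollary~\ref{Cor:Gauss}).
\end{itemize}

The difficulty in the upper bound is the square root in~\eqref{model}.
Sampling inside it gives biased gradients, and their sensitivity is unbounded where the image is flat.
We use the half-quadratic representation of the square root~\cite{CL:1997}, composite stochastic mirror descent~\cite{DSST:2010,NJLS:2009}, and unbiased rounding~\cite{AGLTV:2017}; a related lifting was used for risk minimization in~\cite{JLZ:2024}.
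What we add is a choice of geometry in which the unbounded part of the variance cancels, and in which the remaining constant is the capacity.
The dual of the problem that defines the capacity then supplies the hard instances.

Section~\ref{Sec:DD} sets up the communication model and states the main theorem.
Section~\ref{Sec:Method} presents the method, Section~\ref{Sec:Applications} treats three classes of weights, and Section~\ref{Sec:Conclusion} lists what remains open.
The convergence analysis and the lower bounds are in Appendices~\ref{App:analysis} and~\ref{App:lower}.

\section{Domain decomposition framework}
\label{Sec:DD}
Let $\Omega$ be a set of $n$ pixels.
We use the normalized integral $\int_Dv\,dx=\frac1n\sum_{x\in D}v(x)$, so that $\Omega$ has measure $1$ and energies are measured per pixel.
Let $\{\Omega_s\}_{s=1}^{\N}$ be any partition of $\Omega$.
We call $(x,y)$ a \emph{cross pair} if $x$ and $y$ lie in different subdomains.
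In~\eqref{model}, we assume that
\begin{equation*}
F(u)=\sum_{s=1}^{\N}F_s(u|_{\Omega_s}),
\end{equation*}
where each $F_s$ is proper, convex, and lower semicontinuous on $[0,1]^{\Omega_s}$.
The weights need not be symmetric.
We denote a minimizer by $u^*$ and set $E^*=E(u^*)$.
If $\widetilde E$ is the energy with weights $0\le\tilde w\le w$, then subadditivity of the square root gives
\begin{equation}
\label{perturb}
\widetilde E(u)\le E(u)\le\widetilde E(u)+\intO\left(\intO(w-\tilde w)(x,y)\,dy\right)^{1/2}dx .
\end{equation}

Processor $s$ knows $F_s$.
Unless stated otherwise, it can also evaluate $w(x,y)$ and $w(y,x)$ for $x\in\Omega_s$; see Remark~\ref{Rem:patch} for weights that depend on the image.

\begin{definition}
In a \emph{DDM with $B$ bits}, the processors share a random seed and broadcast at most $B$ bits in total.
The seed and the previous bits determine who speaks next and when the exchange ends.
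Then processor $s$ outputs $u|_{\Omega_s}\in[0,1]^{\Omega_s}$.
Local computation is unrestricted.
The \emph{error} is $\EE[E(u)]-E^*$.
\end{definition}

An \emph{envelope} is a function $k\ge0$ on the cross pairs that is known to all processors.
We say that $w$ is \emph{below} $k$ if $w\le k$ on the cross pairs.
The weights inside a subdomain are unrestricted.

\begin{definition}
A pair $(\sigma,\pi)$ of positive functions on $\Omega$ is \emph{admissible} for $k$ if $\intO\pi\,dy=1$ and
\begin{equation}
\label{admissible}
k(x,y)\le\sigma(x)^2\pi(y)\quad\textrm{for all cross pairs }(x,y).
\end{equation}
The \emph{capacity} $\capa(k)$ is the infimum of $\intO\sigma\,dx$ over all admissible pairs.
\end{definition}

\begin{example}
If $k\le1$, then $\sigma=\pi=1$ is admissible, so $\capa(k)\le1$ for every partition.
Next, let $k=K$ on $p$ cross pairs $(x_i,y_i)$ with distinct $x_i$ and distinct $y_i$, and let $k=0$ otherwise.
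Minimizing $\frac1n\sum_i(K/\pi(y_i))^{1/2}$ subject to $\sum_i\pi(y_i)\le n$ gives
\begin{equation}
\label{matching}
\capa(k)=K^{1/2}(p/n)^{3/2}.
\end{equation}
The usual total variation with forward differences, on the unit square with mesh size $h$ and one straight interface, has $K=h^{-4}$, $p=h^{-1}$, and $n=h^{-2}$.
Hence $\capa(k)^2=h^{-1}$, the number of pixels shared by the two essential domains of~\cite{Park:2020}.
\end{example}

The \emph{$N$-fold refinement} of $\Omega$ replaces each pixel by $N$ pixels, which inherit its subdomain and its values of $k$.
Admissible pairs are inherited as well, with the same $\intO\sigma\,dx$.
Let $\B(k,\eps)$ be the least $B$ such that, on every refinement, some DDM with $B$ bits has error at most $\eps$ for all $F$ and all $w$ below $k$.
Let $n_k$ be the number of pixels $y$ of the original grid with $k(\cdot,y)\not\equiv0$.

\begin{theorem}
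\label{Thm:main}
There are absolute constants $c_1,c_2>0$ such that, for every partition and every envelope $k\not\equiv0$,
\begin{equation*}
c_1\left(\frac{\capa(k)}{\eps}\right)^2\le\B(k,\eps)\le c_2\left(\frac{\capa(k)}{\eps}\right)^2\log^2\frac{\capa(k)}{\eps}.
\end{equation*}
The upper bound holds for $0<\eps\le\capa(k)/2$, and the lower bound for $0<\eps\le c_1\capa(k)/\sqrt{n_k}$.
\end{theorem}

\section{Decoupled landmark method}
\label{Sec:Method}
Fix an admissible pair $(\sigma,\pi)$ and weights $w$ below $k$, and set
\begin{equation*}
\Lambda=\intO\sigma\,dx,\qquad\mu=\frac12\left(\pi+\frac{\sigma}{\Lambda}\right).
\end{equation*}
Thus $\intO\mu\,dx=1$.
Write $w=w_0+w_1$, where $w_1$ is the restriction of $w$ to the cross pairs, and abbreviate $\nabla_{w_i}$ by $\nabla_i$.
For $\rho>0$, define
\begin{equation*}
L(u,\rho)=F(u)+\intO\left(\frac{\rho}{2}+\frac{|\nabla_0u|^2}{2\rho}\right)dx,\qquad
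Q(u,\rho)=\intO\frac{|\nabla_1u|^2}{2\rho}\,dx.
\end{equation*}
Both functionals are jointly convex, and $E(u)=\inf_{\rho}(L+Q)(u,\rho)$.
The functional $L$ splits over the subdomains and will be kept exactly.
The coupling term $Q$ is a plain double integral.
Its derivative can therefore be estimated without bias from the state of a single random pixel $z$, the \emph{landmark}.

Let $M\ge4$ be an integer.
\emph{Unbiased rounding} replaces a number at random by one of the two neighboring points of a given lattice, preserving the mean.
Given $(u,\rho)$, the owner of $z$ rounds $u(z)$ to $\hat u\in M^{-1}\mathbb Z$ and, independently, $\sigma(z)/\rho(z)$ to $\hat\kappa\in\mathbb Z$.
From these two numbers, every processor forms on its own pixels
\begin{equation}
\label{GH}
G(x)=\left(\frac{w_1(x,z)}{\rho(x)}+\frac{\hat\kappa\,w_1(z,x)}{\sigma(z)}\right)\frac{u(x)-\hat u}{\mu(z)},\qquad
H(x)=\frac{w_1(x,z)(u(x)-\hat u)^2}{\mu(z)\rho(x)^2}.
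\end{equation}
Then $(G,-H/2)$ estimates the derivative of $Q$.
Since $H$ is very noisy where $\rho$ is small, we do not use a quadratic proximal term for $\rho$.
Instead, we set
\begin{equation*}
\psi(r)=\log\left(1+\frac1r\right),\qquad d(r',r)=\psi(r')-\psi(r)-\psi'(r)(r'-r),
\end{equation*}
and for $\xi=(u,\rho)$ and $\xi'=(u',\rho')$ we define the Bregman distance
\begin{equation*}
D(\xi',\xi)=\intO\left[\Lambda\mu\,(u'-u)^2+\sigma\,d\left(\frac{\rho'}{\sigma},\frac{\rho}{\sigma}\right)\right]dx.
\end{equation*}
The resulting method is Algorithm~\ref{Alg:DD}.

\begin{algorithm}[ht]
\caption{Decoupled landmark method for~\eqref{model}}
\label{Alg:DD}
\begin{algorithmic}
\STATE Choose an integer $M\ge4$ and let $T=\lceil M^2\log M\rceil$.
\STATE Let $u^{(0)}=1/2$ and $\rho^{(0)}(x)=6\sigma(x)+(\intO w_0(x,y)\,dy)^{1/2}$.
\FOR{$t=0,1,\dots,T-1$}
\STATE Use the shared seed to draw a pixel $z$, with probability $\mu(z)/n$.
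\STATE The owner of $z$ computes $\hat u$ and $\hat\kappa$ from $\xi^{(t)}=(u^{(t)},\rho^{(t)})$ and broadcasts them.
\STATE Form $G$ and $H$ from $\xi^{(t)}$ by~\eqref{GH}, and let $\ell_t(u,\rho)=\intO(Gu-\frac12H\rho)\,dx$.
\STATE Solve, \textbf{in parallel} on the subdomains,
\[
\xi^{(t+1)}=\argmin_{\xi=(u,\rho):\ 0\le u\le1,\ \rho\ge4\sigma/M}\left\{L(\xi)+\ell_t(\xi)+MD(\xi,\xi^{(t)})\right\}.
\]
\ENDFOR
\STATE Output $\bar u=\frac1T\sum_{t=1}^Tu^{(t)}$.
\end{algorithmic}
\end{algorithm}

The minimization consists of $\N$ independent convex problems on the nonoverlapping subdomains.
Since $\sigma/\rho\le M/4$, each of $\hat u$ and $\hat\kappa$ takes at most $M+1$ values.
One iteration therefore costs at most $2\lceil\log_2(M+1)\rceil$ bits.

\begin{remark}
\label{Rem:patch}
Algorithm~\ref{Alg:DD} evaluates a cross weight only when one of its arguments is a landmark.
If $w(x,y)$ is computed from the patches at $x$ and $y$, and each processor holds the patches of its own pixels, it suffices to append the patch at $z$ to each message.
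The remaining cross weights are never computed.
\end{remark}

The next two theorems are proved in Appendices~\ref{App:analysis} and~\ref{App:lower}, respectively.

\begin{theorem}
\label{Thm:upper}
For every admissible pair and all $w$ below $k$, Algorithm~\ref{Alg:DD} is well defined, and
\begin{equation*}
\EE[E(\bar u)]-E^*\le\frac{11\Lambda}{M}.
\end{equation*}
\end{theorem}

\begin{theorem}
\label{Thm:lower}
There is an absolute constant $c_0>0$ with the following property.
Let $k\not\equiv0$ be an envelope and let $B\ge n_k$ be an integer.
On every sufficiently fine refinement, there are weights $w$ below $k$ and a union $\Omega'$ of subdomains such that every DDM with $B$ bits has error at least $c_0\capa(k)/\sqrt B$ for the inpainting problem
\begin{equation*}
\min_{0\le u\le1}\intO|\nabla_wu|\,dx\quad\textrm{subject to }u=f\textrm{ on }\Omega'
\end{equation*}
with some binary image $f$.
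This holds even if all processors know $w$.
If $k$ is symmetric, $w$ can be chosen symmetric.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
For the upper bound, take an admissible pair with $\Lambda\le2\capa(k)$ and apply Theorem~\ref{Thm:upper} with $M=\lceil22\capa(k)/\eps\rceil$.
For the lower bound, let $B=\lfloor(c_0\capa(k)/(2\eps))^2\rfloor$.
If $c_1\le\min\{c_0/2,c_0^2/4\}$, then $B\ge n_k$, and Theorem~\ref{Thm:lower} gives $\B(k,\eps)\ge B+1\ge c_1(\capa(k)/\eps)^2$.
\end{proof}

A fidelity term that couples the subdomains through a blur kernel can be sampled in the same way.
The proof is at the end of Appendix~\ref{App:analysis}.

\begin{proposition}
\label{Prop:blur}
Add to $E(u)$ the term $\intO\varphi_x\bigl(\intO A(x,y)u(y)\,dy\bigr)\,dx$, where each $\varphi_x$ is convex and $1$-Lipschitz, and $|A(x,y)|\le\sigma(x)\pi(y)$ on the cross pairs.
Suppose that the owner of $x$ knows $\varphi_x$, $A(x,\cdot)$, and $A(\cdot,x)$.
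Then a variant of Algorithm~\ref{Alg:DD} with one more bit per iteration has error at most $c\Lambda/M$, with an absolute constant $c$.
\end{proposition}

\section{Applications}
\label{Sec:Applications}
Throughout this section, $0<\eps\le1/2$.

\subsection{Bounded weights and the nonlocal ROF model}
Suppose that $F(u)=\intO F_x(u(x))\,dx$.
Suppose also that the owner of a pixel $x$ holds a \emph{descriptor} of it, such as its gray value and its patch.
We assume that $F_x$ is determined by $x$ and its descriptor, and that $w(x,y)$ is determined by $x$, $y$, and their descriptors.
No other access to the weights is needed, and they need not depend continuously on the descriptors.

\begin{corollary}
\label{Cor:one}
In this setting, let $0\le w\le1$.
For every resolution and every partition, error $\eps$ is reached after one simultaneous broadcast of the descriptors of $T=O(\eps^{-2}\log\eps^{-1})$ uniformly random pixels.
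A processor with $n_s$ pixels then performs $O(T(n_s+T))$ scalar updates and evaluations of $w$.
\end{corollary}
\begin{proof}
Run Algorithm~\ref{Alg:DD} for the partition into single pixels, with $\sigma=\pi=1$ and $M=\lceil11/\eps\rceil$, and take all randomness from the seed.
The landmarks are then known in advance.
The state of a pixel depends only on its own descriptor and on the descriptors and messages of earlier landmarks.
By induction on $t$, all messages are determined by the seed and the descriptors of the landmarks.
So each processor can simulate its own pixels together with the landmarks, without further communication.
\end{proof}

The idea of simulating a sequential sampling process on the sample alone goes back to dense cut problems; see~\cite{MS:2008}.
In the terminology of~\cite{Park:2020}, the map from the descriptors to $\bar u$ has an essential domain on $\Omega_s$ that exceeds $\Omega_s$ by at most $T$ pixels.
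The updates are explicit.
For the nonlocal ROF model, $u^{(t+1)}$ is the projection of $(\alpha f+2Mu^{(t)}-G)/(\alpha+2M)$ onto $[0,1]$, and $\rho^{(t+1)}=\max\{4/M,\tilde\rho\}$, where $\tilde\rho>0$ solves
\begin{equation*}
\frac{1}{\tilde\rho(\tilde\rho+1)}=\frac{1}{\rho^{(t)}(\rho^{(t)}+1)}+\frac{1-H}{2M}.
\end{equation*}

Strong convexity usually improves the cost of a stochastic method from $\eps^{-2}$ to $\eps^{-1}$.
We show in Appendix~\ref{App:lower} that no DDM can achieve this here.

\begin{proposition}
\label{Prop:ROF}
Fix $\alpha\ge4$, let $B$ be sufficiently large, and let $n$ be a multiple of $24B$.
For two subdomains of equal size, there are symmetric weights with values in $\{0,1\}$ such that every DDM with $B$ bits has error at least $c/\sqrt B$ for the nonlocal ROF model with some image $0\le f\le1$.
Here $c>0$ is an absolute constant.
\end{proposition}

\subsection{Singular weights}
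The capacity also quantifies the transition from dense weights to the usual total variation.

\begin{corollary}
\label{Cor:singular}
Let $\Omega$ be a uniform grid on the unit square, divided into its left and right halves.
Let $k(x,y)=|x-y|^{-2-2\nu}$ with $0<\nu<1$, and put $\theta=\max\{2,1/(1-\nu)\}$.
At every resolution, $\eps^{-\theta}\log^{O(1)}(2/\eps)$ bits, up to a constant, suffice for error $\eps$ for all $w$ below $k$.
For small $\eps$, a constant times $\eps^{-\theta}$ bits are necessary on suitable fine grids.
The constants depend only on $\nu$.
\end{corollary}
\begin{proof}
Let $\varrho(x)$ be the distance from the center of the pixel $x$ to the interface, and let $0<\delta\le1/2$.
Delete the cross weights with $|x-y|<\delta$.
By~\eqref{perturb}, this changes the energy by at most a constant times $\int_{\{\varrho<\delta\}}\varrho^{-\nu}\,dx=O(\delta^{1-\nu})$.
Put $a=(2+2\nu)/3$, $g=\max\{\varrho,\delta\}^{-a}$, and $I=\intO g\,dx$.
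The remaining cross pairs have $|x-y|\ge\max\{\varrho(x),\varrho(y),\delta\}$, hence $k(x,y)\le g(x)^2g(y)$.
Thus $\sigma=I^{1/2}g$ and $\pi=g/I$ are admissible, with $\Lambda=I^{3/2}$.
This is $O(1)$ for $\nu<1/2$, $O(\log^{3/2}\delta^{-1})$ for $\nu=1/2$, and $O(\delta^{1/2-\nu})$ for $\nu>1/2$.
The upper bound follows from Theorem~\ref{Thm:upper} when $\delta^{1-\nu}$ is a small multiple of $\eps$.

For the lower bound, take a coarse grid of mesh size $\delta$, with $1/\delta$ even.
Let $k'=(3\delta)^{-2-2\nu}$ on the $2/\delta$ ordered pairs of coarse pixels that face each other across the interface, and let $k'=0$ otherwise.
Then $k'\le k$ on every grid that refines the coarse one, $n_{k'}=2/\delta$, and $\capa(k')$ is a constant times $\delta^{1/2-\nu}$ by~\eqref{matching}.
With $\delta=1/2$, Theorem~\ref{Thm:lower} gives an error of order $B^{-1/2}$.
With $B=2/\delta$, it gives an error of order $B^{-(1-\nu)}$.
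\end{proof}

\subsection{Gaussian weights}
Theorem~\ref{Thm:lower} concerns the worst weights below an envelope.
Weights of low nonnegative rank admit an interface of small dimension, and then the cost is only polylogarithmic in $1/\eps$.

\begin{theorem}
\label{Thm:rank}
Suppose that
\begin{equation*}
w(x,y)=\sum_{j=1}^r\frac{a_j(x)b_j(y)}{\intO b_j\,dx},\qquad a_j,b_j\ge0,\quad\sum_{j=1}^ra_j\le1,\quad\frac12\le\intO b_j\,dx\le1,
\end{equation*}
and that processor $s$ knows only $F_s$ and the restrictions of $a_j$ and $b_j$ to $\Omega_s$.
Then a deterministic DDM reaches error $\eps$ in $O(r\log(r/\eps))$ rounds, with $O(\N r^2\log^2(\N r/\eps))$ bits in total.
\end{theorem}
\begin{proof}
Let $m_j(u)$ and $\tau_j(u)$ be the mean and the standard deviation of $u$ with respect to the density $b_j/\intO b_j\,dx$.
Then $\intO|\nabla_wu|\,dx=R(u,m(u),\tau(u))$, where
\begin{equation*}
R(u,m,\tau)=\intO\Bigl(\sum_ja_j\bigl[(u-m_j)^2+\tau_j^2\bigr]\Bigr)^{1/2}dx .
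\end{equation*}
The functional $R$ is jointly convex, $1$-Lipschitz in each $m_j$ and each $\tau_j$, and nondecreasing in $\tau_j\ge0$.
For $\zeta=(m,\tau,\lambda,\omega)$ in the box $Z=[0,1]^r\times[\eps/3,1]^r\times[-2,2]^r\times[0,2]^r$, let
\begin{equation*}
\mathcal L(u,\zeta)=F(u)+R(u,m,\tau)+\sum_j\intO b_j\left[\lambda_j(u-m_j)+\omega_j\frac{(u-m_j)^2-\tau_j^2}{2\tau_j}\right]dx.
\end{equation*}
This is convex in $(u,m,\tau)$ and affine in $(\lambda,\omega)$, and $\mathcal L-F$ is smooth.
The mean square of $u-m_j$ is at least $\tau_j(u)^2$, and $(v^2-\tau^2)/(2\tau)\ge v-\tau$.
Hence
\begin{equation}
\label{exact}
\max_{\lambda,\omega}\mathcal L(u,\zeta)\ge F(u)+R(u,m,\tau)+\sum_j\bigl(|m_j(u)-m_j|+(\tau_j(u)-\tau_j)_+\bigr)\ge E(u).
\end{equation}
On the other hand, with $m^*=m(u^*)$ and $\tau_j^*=\max\{\tau_j(u^*),\eps/3\}$,
\begin{equation}
\label{feasible}
\mathcal L(u^*,m^*,\tau^*,\lambda,\omega)\le E^*+\eps/3\quad\textrm{for all }\lambda\textrm{ and all }\omega\ge0.
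\end{equation}

For a given $\zeta^i\in Z$, a minimizer $u^i$ of $\mathcal L(\cdot,\zeta^i)$ is found by independent local solves.
Let $\Phi^i=(\nabla_{m,\tau}\mathcal L,-\nabla_{\lambda,\omega}\mathcal L)(u^i,\zeta^i)\in\mathbb R^{4r}$.
Joint convexity and the optimality of $u^i$ give
\begin{equation}
\label{saddle}
\mathcal L(u^i,m^i,\tau^i,\lambda,\omega)-\mathcal L(u^*,m,\tau,\lambda^i,\omega^i)\le\langle\Phi^i,\zeta^i-\zeta\rangle\quad\textrm{for all }\zeta\in Z.
\end{equation}
Each entry of $\Phi^i$ is a sum of $\N$ local integrals whose absolute values add up to at most $11\eps^{-2}$.
By broadcasting each of them with $O(\log(\N r/\eps))$ bits, the processors obtain a common vector $\widetilde\Phi^i$ with $\|\widetilde\Phi^i-\Phi^i\|_\infty\le\eps/(24r)$.
The $\ell^1$-diameter of $Z$ is at most $8r$, so this changes the right-hand side of~\eqref{saddle} by at most $\eps/3$.

We now use cutting planes with an accuracy certificate, as in~\cite{NOR:2010}.
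Start from $Z$, let $\zeta^i$ be the centroid of the current body, and keep the part where $\langle\widetilde\Phi^i,\zeta-\zeta^i\rangle\le0$.
Stop if $\widetilde\Phi^i=0$.
By Gr\"unbaum's theorem~\cite{Grunbaum:1960}, a halfspace through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.
Let $\vartheta=\eps^3/(288r)$.
After $O(r\log(r/\eps))$ cuts, the volume is less than $\vartheta^{4r}$ times that of $Z$.
So for each $\zeta\in Z$, some point $\zeta+\vartheta(\zeta'-\zeta)$ with $\zeta'\in Z$ has been removed, say by cut $i$, and
\begin{equation*}
\langle\widetilde\Phi^i,\zeta^i-\zeta\rangle\le\vartheta\langle\widetilde\Phi^i,\zeta'-\zeta\rangle\le\vartheta\cdot12\eps^{-2}\cdot8r=\eps/3.
\end{equation*}
If we stopped early, the last index satisfies this bound trivially.
By the minimax theorem, there are convex coefficients $\alpha_i$ with $\sum_i\alpha_i\langle\widetilde\Phi^i,\zeta^i-\zeta\rangle\le\eps/3$ for all $\zeta\in Z$.
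Every processor can compute the same coefficients from the broadcast data and output its part of $\bar u=\sum_i\alpha_iu^i$.
Average~\eqref{saddle} with $(m,\tau)=(m^*,\tau^*)$ and maximize over $(\lambda,\omega)$.
By convexity,~\eqref{exact}, and~\eqref{feasible}, we get $E(\bar u)\le E^*+\eps$.
\end{proof}

\begin{corollary}
\label{Cor:Gauss}
Let $w(x,y)=\exp(-|P(x)-P(y)|^2)$, where the feature vector $P(x)\in[0,K]^d$ is known only to the owner of $x$.
Then a deterministic DDM reaches error $\eps$ with $O(\N\log^{2d+2}(\N/\eps))$ bits.
The constant depends only on $d$ and $K$.
\end{corollary}
\begin{proof}
We expand the kernel in the spirit of the fast Gauss transform~\cite{GS:1991}.
For multi-indices $j$, let $\phi_j=(2^{|j|}/j!)^{1/2}e^{-|P|^2}P^j$.
Then $w(x,y)=\sum_j\phi_j(x)\phi_j(y)$ and $0\le\phi_j\le1$.
The terms with $|j|\ge J$ add up to at most $(2dK^2)^J/J!$, which is at most $\eps^2/8$ for some $J=O(dK^2+\log\eps^{-1})$.
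There are $r\le J^d$ remaining terms.

Let $\delta=\eps^2/(16r)$.
In one round, the processors agree on numbers $\beta_j$ with $0\le\intO\phi_j\,dx-\beta_j\le\delta$.
Discard the indices with $\beta_j<\delta$, and put $a_j=\beta_j\phi_j$ and $b_j=\phi_j/(2\beta_j)$ for the others.
These define weights $\tilde w\le w$ that satisfy the assumptions of Theorem~\ref{Thm:rank}, and $\intO(w-\tilde w)\,dy\le\eps^2/8+2r\delta=\eps^2/4$.
Apply Theorem~\ref{Thm:rank} with $\eps/2$, and then~\eqref{perturb}.
\end{proof}

\section{Conclusion}
\label{Sec:Conclusion}
Essential domains that fill the whole image do not prevent domain decomposition of nonlocal total variation.
For fidelity terms that split over the subdomains, fine grids, and small $\eps$, the worst-case communication below any envelope $k$ is $(\capa(k)/\eps)^2$ up to logarithmic factors.

Several questions remain.
We do not know whether the factor $\log^2(\capa(k)/\eps)$ is needed.
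Outside the setting of Corollary~\ref{Cor:one}, Algorithm~\ref{Alg:DD} uses many short rounds, and the best trade-off between rounds and bits is open.
The exponent in Corollary~\ref{Cor:Gauss} grows with the feature dimension, so that result is mainly of theoretical interest for large patches.
Finally, we have not tested the methods numerically.

\appendix
\section{Convergence analysis of Algorithm~\ref{Alg:DD}}
\label{App:analysis}
Put $\eta=1/M\le1/4$.
By~\eqref{admissible} and the definition of $\mu$,
\begin{equation}
\label{basic}
w_1(x,y)\le2\sigma(x)^2\mu(y),\qquad\sigma\le2\Lambda\mu,\qquad|\nabla_1u|(x)^2\le\intO w_1(x,y)\,dy\le\sigma(x)^2
\end{equation}
for $0\le u\le1$.
We first examine one iteration.
We write $(u,\rho)$ for $\xi^{(t)}$, $\EE_t$ for the expectation conditional on the earlier iterations, and $\bar H=\EE_tH$.
The two roundings are independent and unbiased, and their variances are at most $\eta^2/4$ and $1/4$.
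Hence, for every fixed function $v$,
\begin{gather}
\label{meanG}
\EE_t\intO Gv\,dx=\intO\intO\frac{w_1(x,y)}{\rho(x)}(u(x)-u(y))(v(x)-v(y))\,dy\,dx,\\
\label{meanH}
\frac{|\nabla_1u|^2}{\rho^2}\le\bar H\le\frac{|\nabla_1u|^2+\eta^2\sigma^2/4}{\rho^2}.
\end{gather}
Moreover, $H\le2\sigma^2/\rho^2$ by~\eqref{basic}.
The following lemma is the reason for the choice of $\psi$.

\begin{lemma}
\label{Lem:psi}
Let $r\ge4\eta$ and $0\le H\le2/r^2$.
Then $\beta:=\eta H/(2|\psi'(r)|)\le1/2$, and
\begin{equation*}
\tfrac12H(r'-r)-Md(r',r)\le\eta(H+2)\quad\textrm{for all }r'>0.
\end{equation*}
\end{lemma}
\begin{proof}
Since $\psi'(r)=-1/(r(r+1))$, we have $\beta=\frac{\eta}{2}Hr(r+1)\le\eta(1+1/r)\le1/2$.
Let $a=|\psi'(r)|(r'-r)$.
The function $e^{-\psi(r)}=r/(r+1)$ is concave, so $e^{-\psi(r')}\le e^{-\psi(r)}(1+a)$.
Thus $a>-1$ and $d(r',r)\ge a-\log(1+a)$.
The left-hand side of the claim is therefore at most
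\begin{equation*}
M\sup_{a>-1}\{\beta a-a+\log(1+a)\}=M(-\beta-\log(1-\beta))\le M\beta^2.
\end{equation*}
Using $Hr^2\le2$ twice, we get $M\beta^2=\frac{\eta}{4}H^2r^2(r+1)^2\le\eta H(r^2+1)\le\eta(H+2)$.
\end{proof}

We apply the lemma pointwise with $r=\rho/\sigma$.
Since $\beta\le1/2$, the objective in Algorithm~\ref{Alg:DD} tends to infinity with each component of $\rho$.
It is also proper, strictly convex, and lower semicontinuous, so $\xi^{(t+1)}$ exists and is unique.

\begin{lemma}
\label{Lem:variance}
The quantity $V_t=\ell_t(\xi^{(t)})-\ell_t(\xi^{(t+1)})-MD(\xi^{(t+1)},\xi^{(t)})$ satisfies
\begin{equation*}
\EE_tV_t\le5\eta\intO\sigma\bar H\,dx+3\eta\Lambda .
\end{equation*}
\end{lemma}
\begin{proof}
Write $G=G_1+G_2$ according to the two summands in~\eqref{GH}.
Completing the square in $u$ and applying Lemma~\ref{Lem:psi} in $\rho$, we obtain
\begin{equation}
\label{V}
V_t\le\eta\intO\left(\frac{G^2}{4\Lambda\mu}+\sigma(H+2)\right)dx
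\le\eta\intO\left(\frac{G_1^2+G_2^2}{2\Lambda\mu}+\sigma(H+2)\right)dx.
\end{equation}
By~\eqref{basic}, $G_1^2=Hw_1(x,z)/\mu(z)\le2\sigma^2H$, so $G_1^2/(2\Lambda\mu)\le2\sigma H$.
For $G_2$, we use $w_1(z,x)\le2\sigma(z)^2\mu(x)$ and $\Lambda\mu(z)\ge\sigma(z)/2$ to get
\begin{equation*}
\frac{G_2(x)^2}{2\Lambda\mu(x)}\le\frac{2\hat\kappa^2\,w_1(z,x)(u(x)-\hat u)^2}{\sigma(z)\mu(z)}.
\end{equation*}
Integrating in $x$ and taking the expectation gives
\begin{equation*}
\EE_t\intO\frac{G_2^2}{2\Lambda\mu}\,dx
\le\intO\frac{2}{\sigma}\left(\frac{\sigma^2}{\rho^2}+\frac14\right)\left(|\nabla_1u|^2+\frac{\eta^2\sigma^2}{4}\right)dy
\le2\intO\sigma\bar H\,dy+\Lambda,
\end{equation*}
where we used~\eqref{meanH}, $|\nabla_1u|\le\sigma$, and $\eta\sigma/\rho\le1/4$.
Substitution into~\eqref{V} proves the claim.
\end{proof}

The term $\bar H$ can be of order $M^2$.
We do not estimate it.
Instead, we cancel it by comparing with a value of $\rho$ slightly above the optimal one.
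Let
\begin{equation*}
g^*=|\nabla_wu^*|,\qquad\rho^*=g^*+10\eta\sigma,\qquad\xi^*=(u^*,\rho^*),\qquad e_t=\EE D(\xi^*,\xi^{(t)}).
\end{equation*}

\begin{lemma}
\label{Lem:step}
For all $t\ge0$, we have
\begin{equation*}
\EE\bigl[L(\xi^{(t+1)})+Q(\xi^{(t)})\bigr]\le E^*+9\eta\Lambda+M(e_t-e_{t+1}).
\end{equation*}
\end{lemma}
\begin{proof}
The point $\xi^*$ is feasible for the minimization in Algorithm~\ref{Alg:DD}.
The optimality condition for $\xi^{(t+1)}$ and the three-point identity for Bregman distances give
\begin{equation*}
(L+\ell_t)(\xi^{(t+1)})+MD(\xi^{(t+1)},\xi^{(t)})\le(L+\ell_t)(\xi^*)+MD(\xi^*,\xi^{(t)})-MD(\xi^*,\xi^{(t+1)}).
\end{equation*}
Equivalently,
\begin{equation}
\label{three}
L(\xi^{(t+1)})+\ell_t(\xi^{(t)})\le L(\xi^*)+\ell_t(\xi^*)+V_t+MD(\xi^*,\xi^{(t)})-MD(\xi^*,\xi^{(t+1)}).
\end{equation}
By~\eqref{meanG} with $v=u$,~\eqref{meanH}, and $\rho\ge4\eta\sigma$,
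\begin{equation}
\label{current}
\EE_t\ell_t(\xi^{(t)})\ge Q(\xi^{(t)})-\intO\frac{\eta^2\sigma^2}{8\rho}\,dx\ge Q(\xi^{(t)})-\eta\Lambda.
\end{equation}
By~\eqref{meanG} with $v=u^*$, the Cauchy--Schwarz inequality in $y$, and~\eqref{meanH},
\begin{equation*}
\EE_t\ell_t(\xi^*)\le\intO\left(\bar H^{1/2}|\nabla_1u^*|-\frac{\bar Hg^*}{2}-5\eta\sigma\bar H\right)dx
\le\intO\left(\frac{|\nabla_1u^*|^2}{2g^*}-5\eta\sigma\bar H\right)dx,
\end{equation*}
with the convention $0/0=0$.
Since $\rho^*\ge g^*$, we also have
\begin{equation*}
L(\xi^*)\le F(u^*)+\intO\left(\frac{g^*}{2}+\frac{|\nabla_0u^*|^2}{2g^*}\right)dx+5\eta\Lambda.
\end{equation*}
Add the last two inequalities to Lemma~\ref{Lem:variance}.
The terms with $\bar H$ cancel, and $|\nabla_0u^*|^2+|\nabla_1u^*|^2=(g^*)^2$ yields
\begin{equation*}
\EE_t[L(\xi^*)+\ell_t(\xi^*)+V_t]\le E^*+8\eta\Lambda.
\end{equation*}
Together with~\eqref{three} and~\eqref{current}, this proves the lemma.
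\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:upper}]
We have $\rho^*\le\rho^{(0)}$, and $\psi$ is positive and decreasing.
Hence $d(\rho^*/\sigma,\rho^{(0)}/\sigma)\le\psi(10\eta)$ and
\begin{equation*}
e_0\le\Lambda\left(\tfrac14+\log(1+M/10)\right)\le\Lambda\log M.
\end{equation*}
For the analysis, run one more iteration, and sum Lemma~\ref{Lem:step} over $t=0,\dots,T$.
We have $Q(\xi^{(0)})\ge0$ and $(L+Q)(\xi^{(t)})\ge E(u^{(t)})$.
Furthermore, $L(u,\rho)\ge F(u)+\intO|\nabla_0u|\,dx\ge E^*-\Lambda$ by~\eqref{basic}, which we apply to $\xi^{(T+1)}$.
Therefore
\begin{equation*}
\sum_{t=1}^T\bigl(\EE[E(u^{(t)})]-E^*\bigr)\le9\eta\Lambda T+(1+9\eta)\Lambda+M\Lambda\log M.
\end{equation*}
As $T\ge M^2\log M$ and $M\ge4$, each of the last two terms is at most $\eta\Lambda T$.
Convexity of $E$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:blur}]
Here $E$, $E^*$, and $u^*$ refer to the new energy, and $c$ denotes absolute constants.
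Split $A=A_0+A_1$ in the same way as $w$.
Introduce local variables $v$ and $q$ with $|v|\le\sigma$ and $|q|\le1$, both initially $0$, and include $v$ in $\xi$.
The landmark also broadcasts $\hat q\in\{-1,1\}$ with mean $q^{(t)}(z)$.
To $L$, $D$, and $\ell_t$ we add, respectively,
\begin{equation*}
\intO\varphi_x(A_0u+v)\,dx,\qquad\intO\frac{(v'-v)^2}{\sigma}\,dx,\qquad
\intO\left(\frac{\hat qA_1(z,x)}{\mu(z)}u(x)-q^{(t)}(x)v(x)\right)dx.
\end{equation*}
Let $p_t=A_1u^{(t)}-v^{(t)}$ and $\hat p_t(x)=A_1(x,z)\hat u/\mu(z)-v^{(t)}(x)$.
Then $\EE_t\hat p_t=p_t$ and $|\hat p_t|\le3\sigma$.
Define $q^{(t+1)}$ as the projection of $q^{(t)}+\eta\hat p_t/\sigma$ onto $[-1,1]$.

The new part of $\ell_t$ has conditional mean $\intO q^{(t)}(A_1u-v)\,dx$, which vanishes at $(u^*,v^*)$ for the feasible choice $v^*=A_1u^*$.
Its coefficient of $u(x)$ is at most $4\Lambda\mu(x)$ in absolute value.
So Lemma~\ref{Lem:variance} holds with $9\eta\intO\sigma\bar H\,dx+c\eta\Lambda$ on the right.
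Accordingly, we take $\rho^*=g^*+18\eta\sigma\le\rho^{(0)}$.
Since now $L\ge E^*-3\Lambda$ and $q^{(0)}=0$, the preceding proof gives
\begin{equation}
\label{blur_sum}
\EE\sum_{t=1}^T\left((L+Q)(\xi^{(t)})+\intO q^{(t)}p_t\,dx\right)\le T(E^*+c\eta\Lambda).
\end{equation}
For $|q|\le1$, nonexpansiveness of the projection gives, pointwise,
\begin{equation*}
(q-q^{(t)})\hat p_t\le\frac{M\sigma}{2}\left[(q-q^{(t)})^2-(q-q^{(t+1)})^2\right]+\frac92\eta\sigma.
\end{equation*}
Summing over $t=1,\dots,T$ and maximizing over $q$, we get $|\sum_t\hat p_t|\le\sum_tq^{(t)}\hat p_t+2M\sigma+\frac92\eta\sigma T$.
Orthogonality of martingale differences gives $\EE|\sum_t(\hat p_t-p_t)|\le3\sigma\sqrt T$.
Since $T\ge M^2$, it follows that
\begin{equation*}
\EE\Bigl|\sum_tp_t\Bigr|\le\EE\sum_tq^{(t)}p_t+c\eta\sigma T.
\end{equation*}
Finally, convexity and the Lipschitz bound for $\varphi_x$ yield
\begin{equation*}
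TE(\bar u)\le\sum_t(L+Q)(\xi^{(t)})+\intO\Bigl|\sum_tp_t\Bigr|\,dx.
\end{equation*}
The last two inequalities and~\eqref{blur_sum} prove the claim.
\end{proof}

\section{Lower bounds on communication}
\label{App:lower}
Both lower bounds hide random bits in the data of some subdomains and force the other subdomains to guess them.
We call the sequence of all broadcast bits the \emph{transcript}.
The following counting argument is standard.

\begin{lemma}
\label{Lem:count}
Run a DDM with $B$ bits on data determined by a uniformly random $b\in\{0,1\}^m$, where $m=6B$.
Suppose that the seed and the transcript determine numbers $e_i(0),e_i(1)\ge0$ with $e_i(0)+e_i(1)\ge\gamma$ for all $i$.
Then $\EE\sum_ie_i(b_i)\ge\gamma m/8$.
\end{lemma}
\begin{proof}
Fix the seed.
Let $\hat b_i\in\{0,1\}$ minimize $e_i$, so that $e_i(b_i)\ge\gamma/2$ whenever $b_i\ne\hat b_i$.
The string $\hat b$ takes at most $2^B$ values.
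The number of agreements of $b$ with a fixed string has mean $m/2$ and is sub-Gaussian with variance parameter $m/4$.
Its maximum over $2^B$ strings thus has expectation at most $m/2+(mB\log2/2)^{1/2}\le3m/4$.
Hence $b$ and $\hat b$ differ in at least $m/4$ places on average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:lower}]
\emph{Duality.}
We work first on the original grid and extend $k$ by $0$ to all pairs.
Let $P$ range over the kernels $P\ge0$ with $\intO P(x,y)\,dy=1$ for every $x$, and let $\pi$ range over the positive densities.
Then
\begin{equation*}
\capa(k)=\inf_\pi\intO\max_y\sqrt{\frac{k(x,y)}{\pi(y)}}\,dx
=\inf_\pi\max_P\intO\intO P(x,y)\sqrt{\frac{k(x,y)}{\pi(y)}}\,dy\,dx .
\end{equation*}
The last integral is continuous, convex in $\pi$, and linear in $P$, and $P$ ranges over a compact convex set.
By the minimax theorem~\cite{Sion:1958}, the infimum and the maximum can be exchanged.
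So there is $P$ such that $a(y)=\intO P(x,y)k(x,y)^{1/2}\,dx$ satisfies $\capa(k)=\inf_\pi\intO a\pi^{-1/2}\,dy$.
Put $\pi^*=a^{2/3}/\intO a^{2/3}\,dy$.
Testing with $\pi=(1-\delta)\pi^*+\delta$ and letting $\delta\to0$ gives $\capa(k)\le(\intO a^{2/3}\,dy)^{3/2}$.
Therefore
\begin{equation}
\label{dual}
a(y)\ge\capa(k)\,\pi^*(y)^{3/2}\quad\textrm{for all }y.
\end{equation}

\emph{Blocks.}
Let $m_y=\lfloor48B\pi^*(y)/n\rfloor$.
Since $\pi^*$ is supported on at most $n_k\le B$ pixels, $\sum_ym_y\ge24B$.
Regard each pixel for the moment as a divisible cell of measure $1/n$.
Divide each cell $y$ with $m_y\ge1$ into $m_y$ equal blocks $Y_i$.
For each such block, and each $x$ such that $(x,y)$ is a cross pair, take from the cell $x$ a piece of measure $P(x,y)/(n^2m_y)$.
Let $X_i$ be the union of these pieces.
The sets $X_i$ can be chosen mutually disjoint, because $\sum_yP(x,y)/n^2=1/n$.
For $x\in X_i$, put $g(x)=(\int_{Y_i}k(x,y')\,dy')^{1/2}$.
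By~\eqref{dual},
\begin{equation*}
\int_{X_i}g\,dx=a(y)(nm_y)^{-3/2}\ge\capa(k)(48B)^{-3/2}.
\end{equation*}
On every sufficiently fine refinement, all blocks and pieces can be realized as sets of pixels with at least half of these measures.
Then $\int_{X_i}g\,dx\ge2\gamma$, where $\gamma=\frac12\capa(k)(96B)^{-3/2}$.

\emph{Senders and receivers.}
Declare each subdomain a sender or a receiver by independent fair coins.
Call $i$ good if $Y_i$ lies in a sender and the receivers carry at least half of $\int_{X_i}g\,dx$.
The set $X_i$ does not meet the subdomain containing $Y_i$, so $i$ is good with probability at least $1/4$.
Fix a choice with at least $m=6B$ good indices.
Keep exactly $m$ of them, and shrink each $X_i$ to its part in the receivers.
Now all the sets $X_i$ and $Y_i$ are mutually disjoint, and $\int_{X_i}g\,dx\ge\gamma$.

\emph{The instance.}
Let $w=k$ on $\bigcup_iX_i\times Y_i$, and also on the transposed pairs if $k$ is symmetric.
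Let $w=0$ elsewhere.
Let $\Omega'$ be the union of the senders, with $f=b_i$ on $Y_i$ and $f=0$ on the rest of $\Omega'$.
Extending $f$ by $b_i$ on $X_i$ shows that $E^*=0$.
Every output satisfies
\begin{equation*}
E(u)\ge\sum_{i=1}^me_i(b_i),\qquad e_i(j)=\int_{X_i}g(x)|u(x)-j|\,dx,
\end{equation*}
and $e_i(0)+e_i(1)\ge\gamma$.
The data of the receivers do not depend on $b$, so their outputs are determined by the seed and the transcript.
By Lemma~\ref{Lem:count}, the error averaged over $b$ is at least $\gamma m/8=c_0\capa(k)/\sqrt B$, with $c_0=\frac38\,96^{-3/2}$.
\end{proof}

In the next proof, a change of order $\delta$ in the minimizer costs energy of order $\delta$ rather than $\delta^2$, because it takes place near the vertex of the Euclidean norm.

\begin{proof}[Proof of Proposition~\ref{Prop:ROF}]
Let $m=6B$ and $\delta=(4m)^{-1/2}$.
Write $\Omega_1=Y\cup Z'$ and $\Omega_2=X\cup Z$, with four disjoint sets of measure $1/4$.
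Divide $X$ and $Y$ into blocks $X_i$ and $Y_i$ of measure $\delta^2$.
Let $w=1$ on $X\times Z$, $Z\times Z'$, all $X_i\times Y_i$, and their transposes, and let $w=0$ elsewhere.
Define $v$ and $g$ by
\begin{equation*}
\begin{array}{c|cccc}
 & X & Y_i & Z & Z'\\ \hline
v & 1/2 & 1/2-b_i/4 & 1/2 & 3/4\\
g & 3/10 & 0 & -13/10 & 1
\end{array}
\end{equation*}
and set $f=v+g/\alpha$.
Then $0\le f\le1$, and $f|_{\Omega_2}$ does not depend on $b$.

Let $u_S$ denote the mean of $u$ over $S$, and put $a(x)=\frac12(u(x)-u_Z)$ for $x\in X$.
Jensen's inequality gives
\begin{equation}
\label{Jensen}
|\nabla_wu|\ge
\begin{cases}
(a^2+\delta^2(u-u_{Y_i})^2)^{1/2} & \textrm{on }X_i,\\
\delta|u-u_{X_i}| & \textrm{on }Y_i,\\
\frac12(u_{Z'}-u) & \textrm{on }Z,\\
\frac12(u-u_Z) & \textrm{on }Z'.
\end{cases}
\end{equation}
Replacing $|u-u_{Y_i}|$ and $|u-u_{X_i}|$ by $b_i/4$ changes the integral of the right-hand side by at most $2\delta\|u-v\|_2$.
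For $j\in\{0,1\}$, let
\begin{equation*}
h_j(a)=\sqrt{a^2+(j\delta/4)^2}-\frac35a-\frac{j\delta}{5}.
\end{equation*}
By the Cauchy--Schwarz inequality, $h_j\ge0$, with equality only at $a=3j\delta/16$.
The function $h_0+h_1$ is therefore positive.
It is also coercive in $a$ and homogeneous of degree one in $(a,\delta)$, so $h_0+h_1\ge c'\delta$ for an absolute constant $c'>0$.

We have $\frac35\int_Xa\,dx+\int_{Z'}u\,dx-\int_Zu\,dx=\intO gu\,dx$.
Moreover, $\frac{\alpha}{2}\|u-f\|_2^2+\intO gu\,dx$ differs from $\frac{\alpha}{2}\|u-v\|_2^2$ by a constant.
Hence, with $e_i(j)=\int_{X_i}h_j(a(x))\,dx$, there is a constant $K_b$ independent of $u$ such that
\begin{equation*}
E(u)\ge K_b+\sum_ie_i(b_i)+\frac{\alpha}{2}\|u-v\|_2^2-2\delta\|u-v\|_2\ge K_b+\sum_ie_i(b_i)-\frac{2\delta^2}{\alpha}.
\end{equation*}
Now let $u^\circ=v+3b_i\delta/8$ on $X_i$ and $u^\circ=v$ elsewhere.
For $u^\circ$, all $e_i(b_i)$ vanish and $\|u^\circ-v\|_2\le\delta$.
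Also,~\eqref{Jensen} is an equality except on $Z$, where its two sides differ by at most $\delta^2$.
Thus $E^*\le E(u^\circ)\le K_b+(\alpha+3)\delta^2$, and
\begin{equation*}
E(u)-E^*\ge\sum_ie_i(b_i)-(\alpha+4)\delta^2\quad\textrm{for all }u.
\end{equation*}
The numbers $e_i(j)$ depend only on $u|_{\Omega_2}$, which is determined by the seed and the transcript, and $e_i(0)+e_i(1)\ge c'\delta^3$.
By Lemma~\ref{Lem:count}, the error averaged over $b$ is at least $c'\delta/32-(\alpha+4)\delta^2$.
Since $\delta=(24B)^{-1/2}$, the claim follows for large $B$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AGLTV:2017}
Alistarh, D., Grubic, D., Li, J., Tomioka, R., Vojnovic, M.: QSGD: communication-efficient SGD via gradient quantization and encoding. In: NeurIPS (2017)

\bibitem{ACSS:2020}
Alman, J., Chu, T., Schild, A., Song, Z.: Algorithms and hardness for linear algebra on geometric graphs. In: FOCS (2020). arXiv:2011.02466

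\bibitem{BCM:2005}
Buades, A., Coll, B., Morel, J.M.: A review of image denoising algorithms, with a new one. Multiscale Model. Simul. \textbf{4} (2005)

\bibitem{CL:1997}
Chambolle, A., Lions, P.L.: Image recovery via total variation minimization and related problems. Numer. Math. \textbf{76} (1997)

\bibitem{CZL:2014}
Chan, S.H., Zickler, T., Lu, Y.M.: Monte Carlo non-local means: random sampling for large-scale image filtering. IEEE Trans. Image Process. \textbf{23} (2014)

\bibitem{CTWY:2015}
Chang, H., Tai, X.C., Wang, L.L., Yang, D.: Convergence rate of overlapping domain decomposition methods for the Rudin--Osher--Fatemi model based on a dual formulation. SIAM J. Imaging Sci. \textbf{8} (2015)

\bibitem{CZTY:2014}
Chang, H., Zhang, X., Tai, X.C., Yang, D.: Domain decomposition methods for nonlocal total variation image restoration. J. Sci. Comput. \textbf{60} (2014)

\bibitem{DSST:2010}
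Duchi, J., Shalev-Shwartz, S., Singer, Y., Tewari, A.: Composite objective mirror descent. In: COLT (2010)

\bibitem{FLS:2010}
Fornasier, M., Langer, A., Sch\"onlieb, C.B.: A convergent overlapping domain decomposition method for total variation minimization. Numer. Math. \textbf{116} (2010)

\bibitem{FBCM:2004}
Fowlkes, C., Belongie, S., Chung, F., Malik, J.: Spectral grouping using the Nystr\"om method. IEEE Trans. Pattern Anal. Mach. Intell. \textbf{26} (2004)

\bibitem{GLPSWY:2024}
Ghadiri, M., Lee, Y.T., Padmanabhan, S., Swartworth, W., Woodruff, D.P., Ye, G.: Improving the bit complexity of communication for distributed convex optimization. In: STOC (2024)

\bibitem{GO:2008}
Gilboa, G., Osher, S.: Nonlocal operators with applications to image processing. Multiscale Model. Simul. \textbf{7} (2008)

\bibitem{GS:1991}
Greengard, L., Strain, J.: The fast Gauss transform. SIAM J. Sci. Statist. Comput. \textbf{12} (1991)

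\bibitem{Grunbaum:1960}
Gr\"unbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. \textbf{10} (1960)

\bibitem{HL:2022}
Hilb, S., Langer, A.: A general decomposition method for a convex problem related to total variation minimization. arXiv:2211.00101 (2022)

\bibitem{JLZ:2024}
Jia, Z., Lan, G., Zhang, Z.: Nearly optimal $L_p$ risk minimization. Preprint (2024)

\bibitem{LN:2017}
Lee, C.O., Nam, C.: Primal domain decomposition methods for the total variation minimization, based on dual decomposition. SIAM J. Sci. Comput. \textbf{39} (2017)

\bibitem{MS:2008}
Mathieu, C., Schudy, W.: Yet another algorithm for dense max cut: go greedy. In: SODA (2008)

\bibitem{NJLS:2009}
Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A.: Robust stochastic approximation approach to stochastic programming. SIAM J. Optim. \textbf{19} (2009)

\bibitem{NOR:2010}
Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. \textbf{35} (2010)

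\bibitem{Park:2020}
Park, J.: An overlapping domain decomposition framework without dual formulation for variational imaging problems. arXiv:2002.10070 (2020)

\bibitem{ROF:1992}
Rudin, L.I., Osher, S., Fatemi, E.: Nonlinear total variation based noise removal algorithms. Physica D \textbf{60} (1992)

\bibitem{Sion:1958}
Sion, M.: On general minimax theorems. Pacific J. Math. \textbf{8} (1958)

\bibitem{TL:1987}
Tsitsiklis, J.N., Luo, Z.Q.: Communication complexity of convex optimization. J. Complexity \textbf{3} (1987)

\bibitem{ZC:2010}
Zhang, X., Chan, T.F.: Wavelet inpainting by nonlocal total variation. Inverse Probl. Imaging \textbf{4} (2010)

\end{thebibliography}

\end{document}
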